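# Enumerating the Cycles through an Edge of a Directed Graph Is P-Hard, Even When They Are Few

Claude

*Autonomous unpublished manuscript*

## Abstract

The basic task of parallel cycle enumeration is to list the simple cycles through a given edge of a directed graph or, equivalently, the simple paths between two vertices. We show that this task can simulate any backtracking search described by Boolean circuits. From a search program with $g$ steps, we construct a bounded-degree graph with $O(g)$ vertices in which one edge lies on exactly $20T+S$ simple cycles, where $T$ is the size of the search tree and $S$ is the number of solutions.

It follows that deciding whether an edge lies on more than $K$ simple cycles is P-complete when $K$ is unary, even if the edge lies on at most $n$ cycles of an $n$-vertex graph. Unless P = NC, these cycles cannot be listed, in any order, with polylogarithmic depth and work polynomial in the input and output. The same holds for temporal and hop-constrained cycles through an edge, and for the $K$ shortest simple paths. Reaching depth $n^{1-\varepsilon}$ would already speed up the parallel evaluation of all Boolean circuits polynomially. Counting the $c$ cycles in time $c^{1-\varepsilon}n^{O(1)}$ would beat exhaustive search for circuit satisfiability exponentially.

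We complement these bounds with a deterministic algorithm for cycles of at most $L$ hops. After polynomial preprocessing, it has depth $\tilde O(L)$ and performs $\tilde O(L^5)$ work per cycle, where $\tilde O$ hides only powers of $\log n$.

## 1 Introduction

Cycles in directed graphs reveal circular payments, feedback loops, and cyclic dependencies. The classical enumeration algorithms of Johnson [11] and of Read and Tarjan [16] fix a starting point and search for all simple cycles through it. In some applications, this rooted search is the whole problem: a system that monitors transactions needs the cycles closed by each new edge [15]. Because the cycles through an edge $t\to s$ correspond to the simple paths from $s$ to $t$, the same search also underlies the $K$ shortest simple paths problem [25].

Blanuša, Atasu, and Ienne [5] observed that one such search can dominate the enumeration of an entire graph. They therefore split each search into small tasks that are scheduled dynamically. On a graph with $n$ vertices and $e$ edges, their parallel Read-Tarjan algorithm is work-efficient and has depth $O(ne)$. Their parallel Johnson algorithm has depth $O(e)$, but its work can grow with the number of threads.

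**Parallelisation challenges.** Both algorithms build each path from its beginning, so their depth is at least the length of the longest cycle they report. It is natural to ask whether a different algorithm could avoid this dependency. Several related problems suggest that it could. Reachability and the $K$ shortest walks [20] can be computed in polylogarithmic depth. So can all perfect matchings of a bipartite graph that has polynomially many of them [9].

There is also an obstacle to proving hardness. An enumeration algorithm may spend polynomial work on every path that it reports. A reduction must therefore control all simple paths of its graph, including those that misuse its gadgets. We give a construction that does so, and we obtain a negative answer unless P = NC.

**Contributions.** This paper makes the following contributions.

*(i) Simulation of backtracking by simple cycles.* We convert a search program into a graph of linear size. The number of cycles through one edge is proportional to the size of the search tree, and the solutions can be read from these cycles (Theorem 1).

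*(ii) Lower bounds on depth.* Listing the cycles through an edge is P-hard even when there are at most $n$ of them (Theorem 2). With output-polynomial work, the depth cannot be polynomially smaller than the hop constraint $L$, unless every circuit can be evaluated in depth polynomially smaller than its size (Theorem 3). Both results cover simple, temporal, and hop-constrained cycles.

*(iii) Limits of counting and of static scheduling.* Counting or coarsely estimating the $c$ cycles through an edge in time $c^{1-\varepsilon}n^{O(1)}$ would give an exponential saving for circuit satisfiability. So would sharing them evenly among $c^{\varepsilon}$ threads that do not communicate (Theorems 4 and 5).

*(iv) A matching algorithm for hop-constrained cycles.* After $\tilde O(L^2ne)$ preprocessing work, we list cycles in depth $\tilde O(L)$ with $\tilde O(L^5)$ work per cycle (Theorem 6). This improves on the known $O(Le)$ work per cycle when $L^4$ is sufficiently small relative to $e$.

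Our lower bounds concern the cycles through a prescribed edge. The graphs we construct also have other cycles, so the bounds do not apply when all cycles of a graph are listed and the work is measured against their total number.

*Table 1. Bounds for listing the cycles through an edge.*

| Algorithm | Work per cycle | Depth |
|---|---|---|
| Fine-grained Johnson on $p$ threads [5] | $O(pe)$ | $O(e)$ |
| Fine-grained Read-Tarjan [5] | $O(e)$ | $O(ne)$ |
| Hop-constrained search [4, 19] | $O(Le)$ | sequential |
| Theorem 6 (hop-constrained, after preprocessing) | $\tilde O(L^5)$ | $\tilde O(L)$ |
| Theorem 3 (conditional lower bound) | any polynomial | not $\tilde O(L^{1-\varepsilon})$ |

**Paper structure.** Sections 2 and 3 cover related work and background. Section 4 presents the simulation, and Section 5 derives the lower bounds. Section 6 gives the algorithm for hop-constrained cycles, and Section 7 concludes.

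## 2 Related work

**Inherently sequential graph searches.** Reif [17] proved that lexicographically first depth-first search is P-complete. Anderson and Mayr [2] proved the same for the lexicographically first maximal path. These results depend on a prescribed order: an arbitrary depth-first search tree can be found in randomised polylogarithmic depth [1]. Our lower bound depends only on the set of cycles. To our knowledge, no P-hardness result was known for unordered path enumeration or for the $K$ shortest simple paths.

**Hardness of path problems.** Counting simple paths is #P-complete [23], and generating a random simple cycle is intractable unless NP = RP [10]. These results involve graphs with exponentially many paths or cycles, so they do not exclude fast parallel algorithms with output-polynomial work. The closest construction to ours is that of Fortune, Hopcroft, and Wyllie [7] for two disjoint paths. We borrow their idea of a stack of gadgets that is traversed once in each direction and analysed by induction along the stack. Our gadgets are different because they must also bound the number of unintended paths.

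**Temporal and hop constraints.** Kumar and Calders [12] and Peng et al. [14] adapted Johnson's pruning to temporal and hop-constrained searches, respectively. Bauernöppel and Sack [4] showed that the BC-DFS algorithm of [14] can miss paths, and gave a correct algorithm with delay $O(L(n+e))$. Rizzi, Sacomoto, and Sagot [19] obtain this delay by repeated breadth-first search. A delay independent of the graph follows from results on conjunctive queries [3], at a cost exponential in $L$. Our algorithm avoids that cost by using an algebraic treatment of vertex deletions due to Sankowski [21] and to van den Brand and Saranurak [6].

## 3 Background

### 3.1 Preliminaries

Graphs are directed and have no loops or parallel edges, and we assume $e\ge n$. The set of out-neighbours of $v$ is $\mathcal N(v)$. A path is **simple** if its vertices are distinct. We fix a **starting edge** $t\to s$ and identify the simple cycles through it with the simple paths from $s$ to $t$. The number of cycles to be reported is denoted by $c$.

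A cycle satisfies the **hop constraint** $L$ if it has at most $L$ edges, where $2\le L\le n$. If the edges carry timestamps, a cycle is **temporal** when its timestamps increase from the starting edge onwards.

### 3.2 Work, depth, and P-completeness

The *work* of a parallel algorithm is its total number of operations, and its *depth* is the length of its longest chain of dependent operations. The work is *output-polynomial* if it is polynomial in $n+c$. The *delay* of a sequential algorithm is the longest time that passes without an output. The notation $\tilde O$ hides factors polylogarithmic in the input size.

NC is the class of problems solvable with polynomial work and polylogarithmic depth. A logarithmic-space reduction can be computed within these bounds, so no P-complete problem is in NC unless P = NC [8]. We use Ladner's theorem that evaluating a Boolean circuit on a given input is P-complete under such reductions [13]. Circuits have fan-in two and are given in topological order. Their size counts both inputs and gates.

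### 3.3 Search programs

**Definition 1.** A *search program* is a sequence of $g$ steps. Step $i$ assigns a bit $y_i$ and has one of four forms, where $j,k<i$:

- $\mathrm{const}(v)$ sets $y_i=v$.
- $\mathrm{guess}$ allows both values of $y_i$.
- $\mathrm{nand}(j,k)$ sets $y_i=1-y_jy_k$.
- $\mathrm{check}(j)$ sets $y_i=1$ if $y_j=1$, and allows no value otherwise.

Each bit occurs as an operand at most twice. A *branch* is a sequence $y_1,\dots,y_i$ that is allowed by the first $i$ steps, where $1\le i\le g$. A branch of length $g$ is a *solution*. We write $T$ for the number of branches and $S$ for the number of solutions.

Thus, $T$ is the number of nodes of the search tree other than its root. The limit on operands is harmless. A negation is a nand with a fresh constant $1$, and a chain of double negations supplies as many copies of a bit as needed. Any circuit can therefore be rewritten, in logarithmic space, as a linear number of steps. Guesses and checks then express branching and pruning.

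## 4 Simulating backtracking with simple cycles

In this section, we first explain what makes a simulation difficult. We then define graphs called ladders, determine all their simple paths from $s$ to $t$, and use them to execute search programs.

### 4.1 Simulation challenges

A simple path can store a bit by visiting or avoiding a vertex $u$. It can read this bit later by attempting to pass through $u$. However, on its first visit, the path may leave $u$ by the edge intended for reading. It then skips part of the computation, and the bits left unwritten can give it exponentially many continuations.

We prevent this by letting the reading edge lead to a second vertex $w$. Whenever $u$ is visited to store a bit, the way back to $t$ must pass through $w$. A path that moves from $u$ to $w$ too early must therefore return to $t$ at once.

A bit stored in this way can be read only once. To copy it, we transmit its value to the next gadget along the way back.

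### 4.2 Ladders

A *ladder* has levels $1,\dots,N$. Each level has a set of *routes*. A route consists of a value in $\{0,1\}$ and a possibly empty list of earlier levels, which it *tests*. Every level occurs at most once in all these lists together.

A level is either *plain* or a *flip*. A flip has exactly two routes, with values $0$ and $1$, and they test nothing. Level 1 is plain.

A *run* of length $h$ selects one route at each of the levels $1,\dots,h$. The values $x_1,\dots,x_h$ of these routes must satisfy two conditions:

1. If a selected route tests level $j$, then $x_j=0$.
2. If level $i$ is a flip, then $x_i=1-x_{i-1}$.

A run of length $N$ is *complete*.

The graph of a ladder has the vertices $s=a_0$ and $t$. For each level $h$, it also has the eight vertices
$$a_h,\quad z_h,\quad b_h^0,\quad b_h^1,\quad d_h^0,\quad d_h^1,\quad u_h,\quad w_h .$$
Besides the starting edge $t\to s$, it has the following edges.

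- **Forward edges:** $b_h^0\to d_h^0\to a_h$ and $b_h^1\to d_h^1\to u_h\to a_h$.
- **Return edges:** $d_h^0\to z_h$, $d_h^1\to z_h$, $z_h\to b_h^1$, and $z_h\to w_h\to b_h^0$.
- **Gate edges:** $u_h\to w_h$.
- **Route edges:** a route of level $h$ that has value $v$ and tests $j_1,\dots,j_r$ becomes the path
$$a_{h-1}\to u_{j_1}\to w_{j_1}\to\cdots\to u_{j_r}\to w_{j_r}\to b_h^v,$$
which uses the existing gate edges. If $r=0$, this path is the edge $a_{h-1}\to b_h^v$.
- **Links:** level 1 has $b_1^0\to t$ and $b_1^1\to t$. A plain level $h>1$ has all four edges $b_h^v\to d_{h-1}^{v'}$. A flip has only the two edges $b_h^v\to d_{h-1}^{1-v}$.
- **Top edges:** $a_N\to d_N^0$ and $a_N\to d_N^1$.

A run $\rho$ of length $h$ defines two paths. Its *forward path* $F(\rho)$ leads from $s$ to $a_h$. At each level $i$, it follows the selected route and then the forward edges from $b_i^{x_i}$ to $a_i$.

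Its *return path* $R(\rho)$ leads from $d_h^{1-x_h}$ to $t$. For $i=h,\dots,1$, it follows
$$d_i^1\to z_i\to b_i^1\quad\text{if }x_i=0,\qquad\qquad d_i^0\to z_i\to w_i\to b_i^0\quad\text{if }x_i=1,$$
and then a link. Condition 2 guarantees that the required link exists. For the empty run, $F(\rho)$ is the vertex $s$ and $R(\rho)$ is the vertex $t$.

The two paths are simple and vertex-disjoint. Indeed, at most one selected route uses $u_j$ and $w_j$, and it does so only if $x_j=0$, in which case these vertices are not otherwise used. The two paths also have the following property.

> $(\ast)$ For each level $j\le h$, the vertices $a_j,z_j,b_j^0,b_j^1,d_j^0,d_j^1$ lie on $F(\rho)$ or $R(\rho)$. If $x_j=1$, so do $u_j$ and $w_j$.

### 4.3 Theoretical analysis

We now account for every simple path from $s$ to $t$. Such a path *agrees* with a run $\rho$ if it begins with $F(\rho)$ and ends with $R(\rho)$. Every path agrees with the empty run. For a nonempty run, let $x(\rho)$ denote its last value.

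**Lemma 1.** *The number of simple paths from $s$ to $t$ in the graph of a ladder is*
$$\sum_{\rho\text{ a nonempty run}}\bigl(2+x(\rho)\bigr)\;+\;\#\{\text{complete runs}\}.$$
*The paths that use a top edge are exactly the concatenations $F(\rho)R(\rho)$ for complete runs $\rho$.*

*Proof.* Fix a run $\rho$ of length $h-1<N$ and a simple path that agrees with it. Let $f$ be the first vertex of $R(\rho)$, and let $Q$ be the part of the path from $a_{h-1}$ to $f$. Call a vertex *occupied* if it lies on $F(\rho)$ or $R(\rho)$. No interior vertex of $Q$ is occupied.

*The beginning of $Q$.* Every edge leaving $a_{h-1}$ starts a route of level $h$. Suppose that $Q$ has followed this route to $u_j$, where $j<h$. Then $u_j$ is not occupied, so $x_j=0$ by $(\ast)$. The out-neighbours of $u_j$ are $a_j$ and $w_j$. Those of $w_j$ are $b_j^0$ and the next vertex of the same route. Both $a_j$ and $b_j^0$ are occupied and differ from $f$, so $Q$ stays on the route.

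Hence, $Q$ begins with an entire route whose tested levels all have value $0$. We call such a route *open*. Let $v$ be its value, so that it ends at $b_h^v$.

*The end of $Q$.* If $h=1$, only links enter $f=t$. If $h>1$, the only edge into $f$ other than a link comes from an occupied vertex $b_{h-1}^0$ or $b_{h-1}^1$. Thus, $Q$ ends with a link of level $h$. If this link leaves $b_h^v$, then $Q$ consists of the route and the link. We call this outcome *exit 1*.

Assume from now on that the link leaves $b_h^{1-v}$. We claim that $Q$ does not enter $b_h^{1-v}$ along a route. For a tested level $j<h$, the in-neighbours of $w_j$ are $u_j$ and $z_j$. Those of $u_j$ are $d_j^1$ and the preceding vertex of the route. Both $z_j$ and $d_j^1$ are occupied and differ from $a_{h-1}$. Tracing $Q$ backwards would therefore show that it begins with a route of value $1-v$, which is a contradiction.

Consequently, $Q$ ends with $z_h\to b_h^1\to f$ if $v=0$, and with $w_h\to b_h^0\to f$ if $v=1$.

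*The middle of $Q$.* The links leaving $b_h^v$ lead to occupied vertices, and $Q$ does not end with one of these links. Hence, $Q$ continues from $b_h^v$ to $d_h^v$. The out-neighbours of $d_h^v$ and $u_h$ leave three cases.

- *$Q$ continues to $z_h$.* If $v=0$, its known ending determines the rest. If $v=1$, then $b_h^1$ has been visited, so $Q$ moves to $w_h$, and its known ending again determines the rest. We call this outcome *exit 2*.
- *$v=1$, and $Q$ continues through $u_h$ to $w_h$.* Its known ending determines the rest. We call this outcome *exit 3*.
- *$Q$ follows the forward edges to $a_h$.* If $v=1$, then $w_h$ is not entered from $u_h$, so it is entered from $z_h$. For either value of $v$, the vertex $z_h$ is not entered from $d_h^v$, so it is entered from $d_h^{1-v}$.

The link $b_h^{1-v}\to f$ exists exactly when adding the route to $\rho$ satisfies condition 2. In the last case, the path therefore agrees with a run of length $h$ that extends $\rho$.

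Table 2 lists the three exits. Each yields a simple path whenever its route is open and its link exists.

*Table 2. The part of $Q$ that follows an open route, for each exit at level $h$.*

| Exit | $v=0$ | $v=1$ |
|---|---|---|
| 1 | $b_h^0,\,f$ | $b_h^1,\,f$ |
| 2 | $b_h^0,\,d_h^0,\,z_h,\,b_h^1,\,f$ | $b_h^1,\,d_h^1,\,z_h,\,w_h,\,b_h^0,\,f$ |
| 3 | none | $b_h^1,\,d_h^1,\,u_h,\,w_h,\,b_h^0,\,f$ |

*Counting.* At a plain level, both links into $f$ exist. Every open route of value $v$ thus gives one extension of $\rho$ and $2+v$ exits.

At a flip, the only link into $f$ leaves $b_h^{x_{h-1}}$. The route of value $x_{h-1}$ gives only exit 1. The other route, of value $v=1-x_{h-1}$, gives the unique extension of $\rho$ and $1+v$ exits.

In both cases, the paths that agree with $\rho$ are partitioned as follows. Each extension $\rho'$ by one level accounts for $2+x(\rho')$ exit paths and for the paths that agree with $\rho'$.

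Finally, let $\rho$ be complete. Both out-neighbours of $a_N$ are occupied, and one of them is the first vertex of $R(\rho)$. Exactly one path therefore agrees with $\rho$, and it uses a top edge. No exit path uses a top edge. Summing over the tree of runs proves the lemma. ∎

**Theorem 1.** *Given a search program with $g$ steps, one can construct in logarithmic space a graph with $64g+2$ vertices, a starting edge, and timestamps such that:*

1. *Every vertex has in-degree and out-degree at most three.*
2. *The starting edge lies on exactly $20T+S$ simple cycles.*
3. *Those cycles that use a top edge correspond bijectively to the solutions, and each solution can be read from its cycle.*
4. *Every simple cycle through the starting edge is temporal.*

*Proof.* We give each step eight consecutive levels: one plain level, whose value will be $y_i$, followed by seven flips. Four of these levels then have value $y_i$, and four have value $1-y_i$. A route can require $y_i=0$ by testing a level of the first kind, and $y_i=1$ by testing a level of the second kind. The plain levels have the following routes.

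| Step | Routes, written as (value; requirements) |
|---|---|
| $\mathrm{const}(v)$ | $(v;\ \text{none})$ |
| $\mathrm{guess}$ | $(0;\ \text{none})$, $(1;\ \text{none})$ |
| $\mathrm{nand}(j,k)$ | $(1;\ y_j=0)$, $(1;\ y_j=1,\ y_k=0)$, $(0;\ y_j=1,\ y_k=1)$ |
| $\mathrm{check}(j)$ | $(1;\ y_j=1)$ |

One occurrence of an operand needs at most two levels of either kind. We reserve two levels of each kind for the first occurrence of a bit, and the remaining levels for the second. Thus, no level is tested twice. This allocation needs only a constant number of counters, so the construction uses logarithmic space.

Each level has at most three routes, of which at most two have the same value. Part 1 now follows from the list of edges.

Given the earlier bits, a plain level has exactly one open route for each value that its step allows, and no other open route. Every branch of length $i$ therefore corresponds to exactly one run of each length $8i-7,\dots,8i$, and all nonempty runs arise in this way. Four of these eight runs end in $1$, so they contribute $8\cdot2+4=20$ to the sum in Lemma 1. The complete runs correspond to the solutions. This proves part 2.

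On a cycle that uses a top edge, $y_i$ is the superscript of whichever of $b_{8i-7}^0$ and $b_{8i-7}^1$ is visited first. Together with Lemma 1, this proves part 3.

For part 4, we assign increasing timestamps in the following order:

- the starting edge;
- for $h=1,\dots,N$, the routes of level $h$, including the gate edges they use, and then the forward edges of level $h$;
- the remaining gate edges and the top edges;
- for $h=N,\dots,1$, the return edges of level $h$ and then its links.

Within each route, and within the forward and the return edges of a level, we use the order in which Section 4.2 lists the edges. Every path identified in the proof of Lemma 1 respects this order. ∎

## 5 Limits of parallel cycle enumeration

This section applies Theorem 1 first to programs without guesses, which yields bounds on depth. Programs with guesses then yield bounds on counting and scheduling.

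### 5.1 Depth

**Theorem 2.** *Given a directed graph, an edge, and a number $K$ in unary, deciding whether the edge lies on more than $K$ simple cycles is P-complete. It remains P-hard when all in-degrees and out-degrees are at most three, the edge lies on at most $n$ simple cycles, and all these cycles are temporal.*

*Consequently, unless P = NC, no deterministic algorithm with output-polynomial work and depth polylogarithmic in $n+c$ lists the simple, temporal, or hop-constrained cycles through an edge. The same holds for the $K$ shortest simple paths, even with unit weights.*

*Proof.* For membership in P, run a path enumeration algorithm with polynomial delay [19] until it terminates or reports $K+1$ paths.

For hardness, rewrite a circuit and its input as const and nand steps, and append a check of the output. Let $g$ be the total number of steps. If the output is $1$, then $T=g$ and $S=1$. Otherwise, $T=g-1$ and $S=0$. By Theorem 1,
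$$c=20g+1\quad\text{if the output is }1,\qquad\qquad c=20g-20\quad\text{otherwise.}$$
We take $K=20g$. In both cases, $c\le n$.

A list of the cycles, in any order, can be counted in logarithmic depth. The temporal constraint and the hop constraint $L=n$ exclude none of them. A request for the $20g+1$ shortest simple paths also distinguishes the two cases. ∎

The reduction has linear size, which gives a sharper statement.

**Theorem 3.** *Let $0<\varepsilon<1$, and let $m$ be one of $n$, $e$, $c$, or $L$, where $L=n$ in the absence of a hop constraint. Suppose that one of the listing problems of Theorem 2 can be solved with output-polynomial work and depth $\tilde O(m^{1-\varepsilon})$. Then every Boolean circuit of size $g$ can be evaluated with polynomial work and depth $\tilde O(g^{1-\varepsilon})$.*

*Proof.* In the proof of Theorem 2, all four parameters are linear in the size of the circuit. Constructing the graph and counting the output take polynomial work and polylogarithmic depth. ∎

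To our knowledge, no such evaluation algorithm is known. It would accelerate every sufficiently long iterated computation, including the repeated squaring on which time-lock puzzles rely [18].

### 5.2 Counting and static scheduling

A scheduler could avoid work stealing if it could predict the sizes of the searches or divide them in advance. We relate both tasks to circuit satisfiability.

Consider a circuit with $k\ge1$ inputs and $\sigma$ satisfying assignments. We form a program that guesses the inputs, evaluates the circuit, and checks its output. Let $g$ be the number of these steps, which is linear in the size of the circuit. We then append $j\ge0$ further guesses, and we let $G_j$ be the graph given by Theorem 1.

The steps before the check have $T_0=2^{k+1}-2+(g-k-1)2^k$ branches. The remaining steps have $\sigma(2^{j+1}-1)$ branches, of which $\sigma2^j$ are solutions. With $c_0=20T_0$, the number of cycles through the starting edge of $G_j$ is
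$$c=c_0+(41\cdot2^j-20)\,\sigma,\qquad\text{where }2^k\le c_0\le20g\,2^k. \tag{1}$$

**Theorem 4.** *Let $0<\varepsilon<1$.*

1. *If the simple cycles through an edge can be counted in time $(c+1)^{1-\varepsilon}n^{O(1)}$, then the satisfying assignments of a circuit can be counted in time $2^{(1-\varepsilon)k}g^{O(1)}$.*
2. *If their number can be estimated within a factor of $2^{n^{1-\varepsilon}}$ in time $(c+1)^{1-\varepsilon}n^{O(1)}$, then circuit satisfiability can be decided in time $2^{(1-\varepsilon)k}g^{O(1)}$.*

*Proof.* For part 1, use $G_0$. By (1), $c=O(g2^k)$ and $\sigma=(c-c_0)/21$.

For part 2, use $G_j$ with $j=g^2$, and run the estimator for the time it is allowed when $c=c_0$. If it has not finished, the circuit is satisfiable. Otherwise, its estimate must distinguish $c=c_0=2^{O(g)}$ from $c\ge2^{g^2}$. It does so for large $g$, because $n=O(g^2)$ and its error factor is therefore $2^{o(g^2)}$. ∎

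For deterministic algorithms, either conclusion would imply that NEXP has no polynomial-size circuits, by a theorem of Williams [24].

A *static schedule* is a deterministic algorithm that receives a graph, a starting edge, a number of threads $p$, and an index $i\in\{1,\dots,p\}$. It prints cycles through the starting edge without communicating with the other threads. Every such cycle must be printed for at least one index.

**Theorem 5.** *Let $0<\varepsilon<1$. Suppose that a static schedule takes time $(c/p)\,n^{O(1)}$ per thread whenever $p\le c^{\varepsilon}$. Then circuit satisfiability has a randomised algorithm with running time $2^{(1-\varepsilon)k}g^{O(1)}$.*

*Proof.* If $\sigma\ge1$, some $j\in\{0,\dots,k\}$ satisfies $2^k\le\sigma2^j<2^{k+1}$. We try each $j$ with $p=\lfloor2^{\varepsilon k}\rfloor$, which is at most $c^\varepsilon$ by (1).

For the right $j$, we have $c=O(g2^k)$, and at least $2^k$ cycles encode satisfying assignments. Each thread runs for at most $\tau=2^kg^{O(1)}/p$ steps and prints at most $\tau$ cycles. At least $2^k/\tau=p/g^{O(1)}$ threads therefore print a cycle that encodes a satisfying assignment.

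We simulate $g^{O(1)}$ random threads for $\tau$ steps each, and we verify the assignments they produce. If the circuit is satisfiable, this finds a satisfying assignment with probability at least $2/3$. ∎

## 6 Hop-constrained cycles in near-optimal depth

Depth $\tilde O(L)$ alone is easy to achieve with output-polynomial work. At every step of the search, parallel matrix powering identifies the neighbours from which the current path can still be completed. For temporal cycles, one applies it to the graph that joins consecutive edges with increasing timestamps. Thus, the exponent in Theorem 3 cannot be raised.

In this section, we achieve the same depth for hop-constrained cycles while removing all but polylogarithmic dependence on the graph from the work per cycle.

### 6.1 Counting the walks that avoid a path

Let $A$ be the adjacency matrix, and let $B$ be the smallest power of two greater than $n^L$. We compute with integers modulo $B^L$ and define
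$$M=\sum_{j=0}^{L-1}B^jA^j=(I-BA)^{-1}.$$
The digits of $M[u,v]$ in base $B$ count the walks from $u$ to $v$ by length. Because $M\equiv I\pmod 2$, every principal submatrix of $M$ has an odd determinant and is invertible.

Let $\Pi$ be a simple path that starts at $s$, avoids $t$, and has $|\Pi|<L$ vertices. We also use $\Pi$ to index rows and columns. For a vertex set $J$, let $M_J$ be the sum of the rows of $M$ indexed by $J$. Define
$$H=M[\Pi,\Pi]^{-1},\qquad\lambda=H\,M[\Pi,t],\qquad\varphi(J)=M_J[t]-M_J[\Pi]\,\lambda. \tag{2}$$
The next lemma is a form of the identity behind the sensitivity oracles of [6, 21].

**Lemma 2.** *Let $J$ be a set of out-neighbours of the last vertex of $\Pi$. A simple cycle with at most $L$ edges continues $\Pi$ through a vertex of $J$ and closes with $t\to s$ if and only if $\varphi(J)\not\equiv0\pmod{B^{L-|\Pi|}}$.*

*Proof.* Let $U$ be the set of vertices outside $\Pi$. The block inversion formula gives
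$$(I-BA[U,U])^{-1}=M[U,U]-M[U,\Pi]\,H\,M[\Pi,U].$$
For $v\in U$, it follows that $\varphi(\{v\})=\sum_{j<L}B^j\,\omega_j(v)$, where $\omega_j(v)$ counts the walks of length $j$ from $v$ to $t$ that avoid $\Pi$. For $v\in\Pi$, both sides are zero, because $M[v,\Pi]H$ is the unit row vector of $v$.

Summing over $J$ produces no carries, since $\sum_{v\in J}\omega_j(v)\le n^{j+1}<B$. The stated residue is thus nonzero exactly when such a walk has at most $L-|\Pi|-1$ edges. Every such walk contains a simple path with the same endpoints. The path $\Pi$, the edge to $v$, and the starting edge contribute the other $|\Pi|+1$ edges. ∎

When a vertex $v$ is appended to $\Pi$, the inverse need not be recomputed. Put $\alpha=HM[\Pi,v]$, $\beta=M[v,\Pi]H$, and $\gamma=M[v,v]-M[v,\Pi]\alpha$. The number $\gamma$ is odd, and the new inverse is
$$\begin{pmatrix}H+\alpha\gamma^{-1}\beta&-\alpha\gamma^{-1}\\-\gamma^{-1}\beta&\gamma^{-1}\end{pmatrix}. \tag{3}$$

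### 6.2 Fine-grained parallelisation

The preprocessing computes $M$ and, along each adjacency list, the prefix sums of the corresponding rows of $M$. If $J$ is an interval of an adjacency list, any entry of $M_J$ then takes one subtraction. Algorithm 1 uses these intervals to locate the useful neighbours without scanning the others. It starts with $\Pi=(s)$ and $H=M[s,s]^{-1}$.

```
Algorithm 1: Search(Π, H)
1  λ = H · M[Π, t]
2  Split(N(last vertex of Π))

   Split(J):
3      if φ(J) ≡ 0 mod B^(L−|Π|) then return
4      if |J| > 1 then spawn Split on each half of J
5      else if J = {t} then report the cycle (Π, t)
6      else let J = {v}; compute H′ by (3); spawn Search((Π, v), H′)
```

Tasks only read the preprocessed tables and the data of their ancestors, so they need no locks.

### 6.3 Theoretical analysis

**Theorem 6.** *Given a directed graph and a hop constraint $L$, there is a deterministic preprocessing algorithm with work and space $\tilde O(L^2ne)$ and depth $\tilde O(L)$, after which the following hold.*

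1. *For any starting edge, the $c$ simple cycles through it with at most $L$ edges can be listed with work $\tilde O((c+1)L^5)$ and depth $\tilde O(L)$. A single thread lists them with delay $\tilde O(L^5)$.*
2. *All $C$ simple cycles of the graph with at most $L$ edges can be listed with work $\tilde O(L^2e+CL^6)$ and depth $\tilde O(L)$.*

*All bounds count bit operations.*

*Proof.* The integers in (2) and (3) have $O(L^2\log n)$ bits. Adding or multiplying them takes $\tilde O(L^2)$ work and polylogarithmic depth [22]. The same holds for inverting an odd number by Newton iteration.

Each of the $L$ powers of $A$ is obtained from the previous one by $O(ne)$ additions of $O(L\log n)$-bit numbers, in polylogarithmic depth. The prefix sums take $O(ne)$ additions of full-length numbers, also in polylogarithmic depth. This proves the preprocessing bounds.

By Lemma 2, Algorithm 1 extends a path by exactly those vertices that lead to a required cycle. It therefore reports each cycle once and calls Search at most $Lc+1$ times.

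Computing $\lambda$ and updating $H$ take $O(L^2)$ arithmetic operations per call, and a test in line 3 takes $O(L)$. A call that finds $r$ useful neighbours performs $O(1+r\log n)$ tests. Hence, each cycle costs $\tilde O(L^3)$ arithmetic operations, or $\tilde O(L^5)$ work.

A chain of dependent tasks contains at most $L$ calls to Search, each with $O(\log n)$ nested calls to Split. Every call adds polylogarithmic depth, so the total depth is $\tilde O(L)$. Between consecutive outputs, a sequential execution leaves and enters at most $L$ calls to Search and performs $O(L\log n)$ tests. The same bound holds before the first output and after the last one. This proves part 1.

For part 2, start from all edges in parallel, and print a cycle only when the starting edge is its first edge in a fixed order. Each cycle is found at most $L$ times. A starting edge that yields no cycle costs $O(1)$ arithmetic operations. ∎

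## 7 Conclusions

This work has shown that the search for cycles through one edge of a directed graph is as general as backtracking over Boolean circuits. The simulation has linear size and preserves the size of the search tree up to a constant factor.

As a result, this search cannot have both polylogarithmic depth and output-polynomial work unless P = NC, whether the cycles are simple, temporal, or hop-constrained. Its optimal depth is essentially the hop constraint, unless all circuits admit a polynomial parallel speedup. The results on estimation and static scheduling also give a complexity-theoretic reason for the dynamic load balancing used in [5].

For short cycles, preprocessing makes both the depth and the work per cycle polynomial in $L$ and $\log n$. We have not determined whether depth $\tilde O(n)$ can be combined with the $O(e)$ work per cycle of the Read-Tarjan algorithm. It also remains open whether Theorem 6 extends to temporal cycles with arbitrary timestamps.
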